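# A Short Proof of the Optimal-Flow Theorem for Networks with Gains

Claude

*Autonomous unpublished manuscript*

*Jewell's primal-dual method finds a cheapest flow with a prescribed input, or shows that there is none, in a network whose branches multiply flow by nonzero gains of either sign. This paper gives a short proof of that result and of the accompanying 'min-cut equals max-flow' theorem. The data may be any real numbers, provided the costs are nonnegative or a complementary starting pair is supplied. The number of cycles is finite however the labels are chosen. The number of augmentations within a cycle need not be, as has long been known, but it is finite if branches strictly between their bounds are labelled first. The proof uses no duality theorem, no bases, no flow decomposition, and no reduction to positive gains. It rests on three observations:*

*(1) A violated inequality either enlarges a label or yields an augmentation, and one formula gives the augmentation in every case.*

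*(2) When the labels balance on the branches strictly between their bounds, the input belongs to a fixed finite set.*

*(3) From one cycle to the next, either the input grows or the labels do.*

---

IN 1962 Jewell [8] extended the primal-dual method of Ford and Fulkerson to networks with gains. His main result is that the method reaches an optimal flow, or detects infeasibility, in finitely many cycles. His proof consists of twelve lemmas. It depends on the duality theorem of linear programming and on a table of cases, some of which are left to the reader.

Finiteness also needs more care than it receives there. The argument given is that the dual functional increases and that there are only finitely many restricted networks. But a restricted network does not determine the dual variables, so this alone does not prevent one from recurring. Moreover, the subroutine called in each cycle can run forever if its choices are unrestricted [9].

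This paper proves Jewell's assertion about cycles with no restriction on those choices, and proves that one priority rule makes the whole computation finite. The proof, in Appendix B, is self-contained.

## OPTIMAL FLOW WITH GAINS

THE NETWORK has nodes $0,1,\dots,N$, with source $0$, and $m$ branches. A branch $e=(i,j)$, where $i\ne j$, has a gain $K_e\neq0$, a unit cost $C_e$, and a capacity $M_e$ with $0<M_e\le\infty$. Branches of capacity zero may be deleted beforehand. Let $\delta_j$ be the unit vector of node $j$, and let $A$ be the matrix with columns

$$a_e=\delta_i-K_e\delta_j .$$

A *flow with input $F$* is a vector $X$ satisfying

$$AX=F\delta_0,\qquad 0\le X\le M. \tag{1}$$

Fix a real number $Q$. Write $t^+=\max(t,0)$, and agree that $\infty\cdot0=0$.

*Primal Problem.* Minimize $C\cdot X$ over all flows with input $Q$.

*Dual Problem.* Maximize, over all node vectors $V$,

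$$D(V)=QV_0-\sum_e M_e\,(V\cdot a_e-C_e)^+ . \tag{2}$$

This is Jewell's dual, with each branch variable $U_e$ set to its least feasible value. A *cut* is a node vector $\sigma$ with $\sigma_0=1$, and its *capacity* is $\sum_e M_e(\sigma\cdot a_e)^+$.

Given a flow $X$, a branch is *empty* if $X_e=0$, *saturated* if $X_e=M_e$, and *free* otherwise. A *move* is the unit vector of a branch that is not saturated, or the negative of the unit vector of a branch that is not empty. For any move $u$, the vector $Au$ has exactly two nonzero entries. The *reduced cost* of $u$ is

$$r(u)=C\cdot u-V\cdot Au .$$

We say that $V$ *fits* $X$ if $r(u)\ge0$ for every move. This is the condition of complementary slackness. A branch, and any move on it, is *active* if $V\cdot a_e=C_e$. A free branch carries two opposite moves, so it is active whenever $V$ fits $X$.

## SOLUTION TECHNIQUES

SEVERAL routes to a finite algorithm are known. One is to treat the problem as a general linear program and solve each restricted problem by the simplex method, with a device against cycling [4]. Another is to work with bases of the network. Johnson [9] showed that labelling may fail to reach the optimum, even with integer data, unless solutions are kept basic, and Maurras [10] developed the simplex method for these networks. Minieka [11] gave a finite version of Jewell's method, and Bertsekas and Tseng [2] studied related dual ascent methods.

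A third route starts from the augmenting-path and decomposition theory for positive gains [6, 13], and reaches gains of either sign by duplicating the nodes [7]. Strongly polynomial algorithms are now known for maximal flow [12] and for minimum cost [3]. They require much longer arguments, and no comparable bound on running time is claimed here.

Several ideas below are borrowed. The primal-dual scheme, the signed labels, and the absorbing structures are Jewell's. The search is a label-correcting procedure of the usual shortest-path kind, and certificates made of paths and loops also appear in Shostak's work on two-variable inequalities [15]. The preference for free branches goes back to Johnson's idea, and is what Rockafellar [14] calls arc discrimination. The word 'fits' is taken from [12]. The growth of the labels between augmentations extends the growth of the labelled set in ordinary networks [5]. A monotone norm likewise excludes cycling in the least-squares primal-dual method [1].

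The contribution of this paper is the short derivation. The signs of the gains never have to be separated into cases, one formula replaces the calculation of transfer factors, and one finite set of inputs controls both the cycles and the augmentations.

## THE MAXIMAL-FLOW SUBROUTINE

A *chain* carries one unit of input from the source to some node by a sequence of moves. It has a nonzero *value* and a *vector*, and we use the same letter for the chain and its vector. The empty chain ends at $0$, and has value $1$ and vector $0$. Suppose that a chain $p$ ends at $i$ with value $s$, and that $u$ is a move with

$$Au=\alpha\delta_i+\beta\delta_j,\qquad \alpha s>0 .$$

Then $p$ may be *extended by $u$* to a chain ending at $j$, with

$$\text{vector }\ p+\frac{u}{\alpha s},\qquad\text{value }\ -\frac{\alpha s}{\beta}. \tag{3}$$

The vector of a chain is thus a positive combination of its moves. By induction from (3),

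$$Ap=\delta_0-\delta_j/s\qquad\text{whenever $p$ ends at $j$ with value $s$.} \tag{4}$$

A chain is *simple* if it visits no node twice, counting its start at $0$. Each extension multiplies the value by a gain or by the reciprocal of a gain. Hence **the values of simple chains lie in a finite set that depends only on the network.**

A *labelling* is a node vector $\sigma$ with $\sigma_0=1$ in which each nonzero $\sigma_j$ is the value of a simple chain of active moves ending at $j$. It *violates* a move $u$ if $\sigma\cdot Au>0$. It is *complete* if it violates no active move.

The subroutine, stated in Appendix A, alternates between searching for a complete labelling and *augmenting*, that is, raising the input by changing the flow on active branches. It returns when the input reaches $Q$ or the labelling is complete.

## THE OPTIMAL-FLOW ALGORITHM

**Step 1.** Choose a flow $X$ with input $F\le Q$, and a vector $V$ that fits it. If $C\ge0$ and $Q\ge0$, take $X=0$ and $V=0$.

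**Step 2.** Begin a *cycle* by running the subroutine.

**Step 3.** If $F=Q$, stop.

**Step 4.** Otherwise the subroutine has returned a complete labelling $\sigma$. If $\sigma$ violates no move at all, stop.

**Step 5.** Otherwise put

$$\vartheta=\min\Big\{\frac{r(u)}{\sigma\cdot Au}\;:\;u\text{ is a violated move}\Big\}, \tag{5}$$

replace $V$ by $V+\vartheta\sigma$, and return to Step 2.

**THEOREM.** *Let the gains be nonzero real numbers and the capacities positive or infinite, and let the algorithm be started as in Step 1.*

*(a) At every stage, $X$ is a cheapest flow among those with input $F$. If the algorithm stops in Step 3, then $X$ and $V$ solve the primal and dual problems, and $C\cdot X=D(V)$. If it stops in Step 4, then $F<Q$ is the largest input of any flow, the primal problem is infeasible, and the dual is unbounded.*

*(b) There are only finitely many cycles, whatever choices are made in the subroutine.*

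*(c) If the subroutine follows the priority rule of Appendix A, the algorithm stops after finitely many operations.*

*(d) The supremum of the inputs of flows equals the infimum of the capacities of cuts. If this number is finite, both are attained.*

## RELATION TO JEWELL'S PROCEDURE

THE CYCLES above are Jewell's. His label $K_j$ is $1/\sigma_j$. His search ends when no tentative label is new, opposite in sign to the existing one, or smaller in absolute value. By (7) below, this says exactly that the labelling is complete. His $\sigma_{ij}$ equals $\sigma\cdot a_e$ on saturated branches and zero elsewhere, so his step length is (5).

A complete labelling also solves his restricted problems. Let $Y$ be a flow that agrees with $X$ off the active branches. Then $Y-X$ is a nonnegative combination of active moves, so the input of $Y$ exceeds that of $X$ by $\sigma\cdot A(Y-X)\le0$. Completeness gives his restricted dual constraints, and (8) below says that the two restricted functionals are equal.

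Our subroutine keeps a chain at each node, whereas his erases and rebuilds labels. This makes no difference to parts (a) and (b). Their proofs apply to any subroutine that changes the flow only by augmenting and that returns a complete labelling when $F<Q$.

## PROBLEM EXAMPLE

SOME restriction on the choices is necessary in part (c). Johnson [9] gave an example, and the following one is easily checked by hand.

Take branches $(0,2)$, $(1,2)$, $(2,1)$ of gain $\tfrac12$, and branches $(1,0)$, $(2,0)$ of gain $1$. Let all capacities be $2$, let all costs be $0$, and let $Q=2$. The flow $X_{02}=2$, $X_{21}=\tfrac43$, $X_{12}=\tfrac23$ has input $Q$.

Starting from zero, augment around $0,2,0$, obtaining $X_{02}=2$ and $X_{20}=1$. Then alternate between two augmentations:

1. Empty $(2,0)$ by diverting its flow through $(2,1)$ and $(1,0)$.
2. Empty $(1,0)$ by diverting its flow through $(1,2)$ and $(2,0)$.

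Each diversion halves the flow returning to the source, and no further capacity is ever reached. After $k$ augmentations the input is $2-2^{1-k}$, so the first cycle never ends. Jewell's subroutine permits these choices, as does ours without the priority rule. With the rule, the first two augmentations are still allowed, and the third attains $Q$.

## APPENDIX A. THE SUBROUTINE

**A1.** If $F=Q$, return. Otherwise begin a *search*. Let the source hold the empty chain, put $\sigma_0=1$, and put $\sigma_j=0$ at all other nodes.

**A2.** If no active move is violated, return $\sigma$. Otherwise choose a violated active move $u$.

> *Priority rule.* Choose $u$ on a free branch whenever possible.

Since $\sigma\cdot Au>0$, the ends of the branch can be named so that $Au=\alpha\delta_i+\beta\delta_j$ with $\alpha\sigma_i>0$. Extend the chain held by $i$ by the move $u$. Call the resulting chain $q$, and its value $s$.

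**A3.** Apply the first of the following that is possible.

- (i) If $j$ lies on the chain held by $i$, let $p$ be the initial part of that chain ending at $j$, and go to A4.
- (ii) If $\sigma_j/s<0$, let $p$ be the chain held by $j$, and go to A4.
- (iii) Let $j$ now hold $q$, put $\sigma_j=s$, and go to A2.

**A4.** Let $\rho$ be the value of $p$ divided by $s$, and put

$$z=\frac{q-\rho p}{1-\rho}. \tag{6}$$

Take the largest $t\le Q-F$ for which $0\le X+tz\le M$. Replace $X$ by $X+tz$ and $F$ by $F+t$, and go to A1.

## APPENDIX B. PROOF OF THE THEOREM

**LEMMA 1.** *Every search ends. If it ends in A4, then $z$ is a nonnegative combination of moves chosen in that search, $Az=\delta_0$, and $t>0$.*

By (3), $\beta=-\alpha\sigma_i/s$. Hence

$$\sigma\cdot Au=\alpha\sigma_i\,(1-\sigma_j/s), \tag{7}$$

and the violation of $u$ means that $\sigma_j/s<1$. In case (iii), therefore, $q$ is simple and $0\le\sigma_j/s<1$. The label of $j$ grows in absolute value, and keeps its sign if it had one. Since simple chains have only finitely many values, case (iii) occurs only finitely often.

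In case (ii) we have $\rho<0$, so $z$ is a convex combination of $p$ and $q$.

In case (i), the chain $p$ was at some time held by $j$, because each held chain is empty or extends one held before. Its value is therefore $\lambda\sigma_j$ with $0<\lambda\le1$, and $\rho=\lambda\sigma_j/s<1$. Thus $z=p+(q-p)/(1-\rho)$ is a nonnegative combination of the moves of $q$.

In both cases (4) gives

$$A(q-\rho p)=(\delta_0-\delta_j/s)-(\rho\delta_0-\delta_j/s)=(1-\rho)\delta_0 .$$

Finally, a small positive multiple of a nonnegative combination of moves respects the bounds, so $t>0$. ∎

**LEMMA 2.** *Throughout the algorithm, $V$ fits $X$.*

An augmentation changes only active branches, and any move on these has reduced cost zero. Step 5 replaces $r(u)$ by $r(u)-\vartheta\,\sigma\cdot Au$, which is nonnegative by (5). ∎

**LEMMA 3.** *There is a finite set $\Phi$, depending only on the network, such that $F\in\Phi$ whenever a labelling violates no move on a free branch.*

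Such a labelling has $\sigma\cdot a_e=0$ on every free branch. Therefore

$$F=\sigma\cdot AX=\sum_{e\text{ saturated}}M_e\,\sigma\cdot a_e . \tag{8}$$

There are only finitely many labellings, and only finitely many sets of branches. ∎

**LEMMA 4.** *There are only finitely many cycles.*

Suppose that two consecutive cycles return complete labellings $\sigma$ and $\sigma'$, and that the second makes no augmentation. Let $\sigma_j\ne0$, and let $p$ be its chain. Every move $u$ of $p$ has $\sigma\cdot Au\le0$, while $\sigma\cdot Ap=0$ by (4). So every move of $p$ has $\sigma\cdot Au=0$, and remains active after Step 5. Completeness of $\sigma'$ now gives

$$0\ge\sigma'\cdot Ap=1-\sigma'_j/\sigma_j ,$$

whence $|\sigma'_j|\ge|\sigma_j|$, with equality only if $\sigma'_j=\sigma_j$. A move attaining the minimum in (5) has become active and is violated by $\sigma$, so $\sigma'\neq\sigma$. Consequently $\sum_j|\sigma'_j|>\sum_j|\sigma_j|$.

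Thus the pair $\big(F,\ \sum_j|\sigma_j|\big)$ increases strictly, in lexicographic order, from one returned labelling to the next. Free branches are active, so Lemma 3 applies to each such labelling, and the pair has only finitely many possible values. ∎

**LEMMA 5.** *Under the priority rule there are only finitely many augmentations.*

Consider a search that ends in an augmentation. If it ever chooses a move on a branch that is not free, then at that moment no move on a free branch is violated, and so $F\in\Phi$. Every augmentation raises $F$, so there are at most $|\Phi|$ searches of this kind.

Any other such search produces a vector $z$ supported on free branches. Its augmentation either attains $Q$ or reduces the number of free branches. Unless $Q$ is attained, at most $m$ of these augmentations can occur in succession. ∎

**LEMMA 6.** *For any flow $Y$ with input $G$, and any node vector $V$,*

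$$C\cdot Y\ \ge\ GV_0-\sum_e M_e\,(V\cdot a_e-C_e)^+ , \tag{9}$$

*with equality if $V$ fits $Y$.*

Put $w_e=V\cdot a_e-C_e$. By (1), $C\cdot Y=GV_0-\sum_e w_eY_e$, and $w_eY_e\le M_ew_e^+$ for each $e$. If $V$ fits $Y$, then $e$ is saturated when $w_e>0$ and empty when $w_e<0$, so equality holds in each term. ∎

**Proof of the Theorem.** Part (b) is Lemma 4. Part (c) follows from Lemmas 1, 4, and 5.

By Lemma 2, equality holds in (9) for the current $X$ and $V$. So no flow with input $F$ is cheaper than $X$. When $F=Q$, we have $C\cdot X=D(V)$, and (9) shows that no vector gives $D$ a larger value.

Next apply Lemma 6 with zero costs and with a cut $\sigma$ in place of $V$. It says that *the input of a flow is at most the capacity of a cut, with equality if the cut violates no move.* If the algorithm stops in Step 4, then $F$ equals the capacity of $\sigma$, and no flow has a larger input. In that case $V+\vartheta\sigma$ fits $X$ for every $\vartheta\ge0$, so that

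$$D(V+\vartheta\sigma)=C\cdot X+(Q-F)(V_0+\vartheta),$$

which is unbounded. This proves (a).

For (d), run the algorithm with zero costs and the priority rule, starting from $X=0$ and $V=0$. If some cut has finite capacity, take $Q$ larger than that capacity. The algorithm must then stop in Step 4, with a flow whose input equals the capacity of a cut. If no cut has finite capacity, the algorithm cannot stop in Step 4, so every input $Q\ge0$ is attained. ∎

## REFERENCES

1. E. Barnes, V. Chen, B. Gopalakrishnan, and E. L. Johnson, "A Least-Squares Primal-Dual Algorithm for Solving Linear Programming Problems," *Opns. Res. Letters* **30**, 289–294 (2002).
2. D. P. Bertsekas and P. Tseng, "Relaxation Methods for Minimum Cost Ordinary and Generalized Network Flow Problems," *Opns. Res.* **36**, 93–114 (1988).
3. D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, "A Strongly Polynomial Algorithm for Linear Programs with At Most Two Nonzero Entries per Row or Column," *Proc. 56th ACM Symposium on Theory of Computing* (2024).
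4. G. B. Dantzig, L. R. Ford, and D. R. Fulkerson, "A Primal-Dual Algorithm for Linear Programs," *Linear Inequalities and Related Systems*, Princeton University Press, Princeton, 1956.
5. L. R. Ford and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, Princeton, 1962.
6. A. V. Goldberg, S. A. Plotkin, and É. Tardos, "Combinatorial Algorithms for the Generalized Circulation Problem," *Math. Opns. Res.* **16**, 351–381 (1991).
7. D. S. Hochbaum, "Monotonizing Linear Programs with up to Two Nonzeroes per Column," *Opns. Res. Letters* **32**, 49–58 (2004).
8. W. S. Jewell, "Optimal Flow Through Networks with Gains," *Opns. Res.* **10**, 476–499 (1962).
9. E. L. Johnson, "Networks and Basic Solutions," *Opns. Res.* **14**, 619–623 (1966).
10. J. F. Maurras, "Optimization of the Flow Through Networks with Gains," *Math. Programming* **3**, 135–144 (1972).
11. E. Minieka, "Optimal Flow in a Network with Gains," *INFOR* **10**, 171–178 (1972).
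12. N. Olver and L. A. Végh, "A Simpler and Faster Strongly Polynomial Algorithm for Generalized Flow Maximization," *J. ACM* **67** (2020); arXiv:1611.01778.
13. K. Onaga, "Optimum Flows in General Communication Networks," *J. Franklin Inst.* **283**, 308–327 (1967).
14. R. T. Rockafellar, *Network Flows and Monotropic Optimization*, Wiley, New York, 1984.
15. R. Shostak, "Deciding Linear Inequalities by Computing Loop Residues," *J. ACM* **28**, 769–779 (1981).
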